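# The Exact Learning Rate of Regularized Ranking with Convex Losses and $\ell^1$-Penalty

Claude

*Autonomous unpublished manuscript*

We study ranking rules that minimize an empirical convex risk plus the $\ell^1$-norm of the coefficients of a kernel expansion. Chen and Wu proved a learning rate for this scheme whose exponent tends to zero as the dimension grows. Under weaker assumptions we prove a faster rate, whose exponent is bounded below independently of the dimension. A matching worst-case lower bound shows that no choice of the regularization parameter does better.

## 1. Introduction

Ranking is the task of learning from examples which of two objects should be placed first. We use the statistical model of [1]. Let $\mathcal X$ be a compact subset of a Euclidean space. Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent with a common distribution $\rho$ on $\mathcal X\times\mathbb R$, and put $\sigma=\operatorname{sign}(Y-Y')$, where $\operatorname{sign}0=0$. A ranking rule is a function $f$ on $\mathcal X^2$ whose sign predicts $\sigma$. It is antisymmetric if $f(x,x')=-f(x',x)$.

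**Definition 1** (see [2]). A *ranking loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that has a negative derivative at $0$ and whose smallest zero is $1$.

Given an independent sample $\mathbf z=(Z_1,\dots,Z_n)$, $n\ge2$, the risk and the empirical risk are
$$Q(f)=\mathbb E\,\phi(\sigma f(X,X')),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\phi\big(\operatorname{sign}(Y_i-Y_j)f(X_i,X_j)\big).$$
Let $\pi f=\max\{-1,\min\{1,f\}\}$. Then $\phi(\sigma\,\pi f)\le\phi(\sigma f)$ pointwise. We fix a minimizer $f_\phi$ of $Q$ among measurable antisymmetric functions, with values in $[-1,1]$, and write $Q^*=Q(f_\phi)$. Bounds on $Q(f)-Q^*$ give bounds on the excess ranking error by the usual comparison inequalities [2, 3].

Let $K$ be a Mercer kernel on $\mathcal X^2$ with $K(u,u)\le\kappa$ for all $u$ and
$$K((x_1,x_2),(x_3,x_4))=K((x_2,x_1),(x_4,x_3)).\tag{1}$$
Write $K_u=K(u,\cdot)$, and let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space. Define
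$$\mathcal H^{\rm as}_{K,z}=\Big\{\sum_{i,j=1}^na_{ij}K_{(X_i,X_j)}: a_{ij}=-a_{ji}\Big\},\qquad \Omega_z(f)=\inf\Big\{\sum_{i,j}|a_{ij}|: f=\sum_{i,j}a_{ij}K_{(X_i,X_j)}\Big\}.$$
The rule under study is $\pi f_{z,\lambda}$, where $\lambda>0$ and
$$f_{z,\lambda}\in\arg\min_{f\in\mathcal H^{\rm as}_{K,z}}\{Q_n(f)+\lambda\Omega_z(f)\}.\tag{2}$$

The closest earlier result is Theorem 8 of Chen and Wu [2], and we know of no later improvement of it. Following work on regression and classification [4, 5], they move each centre of a kernel expansion to a nearby sample point. The error of this move limits their exponent to at most $1/d$ on a $d$-dimensional domain.

For pointwise problems, the stepping stone technique of Wu and Zhou [6] and Guo and Shi [7] avoids moving centres by comparing with a Hilbert norm scheme. Shi et al. [8] obtain improved least squares rates from covering estimates for $\ell^1$-balls. Later work on ranking treats support vector machines [9], the Lasso on a fixed finite dictionary under a compatibility condition [10], and bounded classes that do not depend on the sample [11]. These results do not cover (2).

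We determine the worst-case rate of (2) under the assumptions of [2]. The main step is to move the centres and then correct the remainder by a stepping stone argument. The distance between sample points then enters only through the penalty, where it is multiplied by $\lambda$. The capacity assumption of [2] becomes optional, and the growth condition on the loss is not needed for bounds in expectation.

Section 2 states the assumptions and results. Sections 3 and 4 estimate the hypothesis error and the sample error. The upper bound is proved in Section 5 and the lower bound in Section 6.

## 2. Assumptions and Main Results

Write $\xi_f(z,z')=\phi(\sigma f(x,x'))-\phi(\sigma f_\phi(x,x'))$, so that $\mathbb E\xi_f=Q(f)-Q^*$. If $f$ is antisymmetric, then $\xi_f$ is symmetric.

**Assumption 2.** For some $\alpha\in[0,1]$ and $c_1>0$, every measurable antisymmetric $f:\mathcal X^2\to[-1,1]$ satisfies $\mathbb E\xi_f^2\le c_1(\mathbb E\xi_f)^\alpha$.

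**Definition 3.** Let $\mathcal H$ consist of the functions $f=\sum_{i\ge1}a_iK_{u_i}$ with $u_i\in\mathcal X^2$ and $\sum|a_i|<\infty$. The norm $\|f\|$ is the infimum of $\sum|a_i|$ over all such representations. Let $\mathcal H^{\rm as}$ be the subspace of antisymmetric functions, and let $B_R=\{f\in\mathcal H^{\rm as}:\|f\|\le R\}$.

Note that $\|f\|_\infty\le\kappa\|f\|$, and that $\|f\|\le\Omega_z(f)$ on $\mathcal H^{\rm as}_{K,z}$.

**Assumption 4.** For some $\beta\in(0,1]$ and $c_2>0$,
$$D(\lambda):=\inf_{f\in\mathcal H^{\rm as}}\{Q(f)-Q^*+\lambda\|f\|\}\le c_2\lambda^\beta\qquad(\lambda>0).$$

An exponent $\beta>1$ would force the trivial case $Q(0)=Q^*$.

**Assumption 5.** (i) For some $\gamma\in(0,1]$ and $c_3>0$, we have $|K(u,v)-K(u,v')|\le c_3|v-v'|^\gamma$ for all $u,v,v'\in\mathcal X^2$.

(ii) For some $\theta\ge1$ and $c_4>0$, we have $\phi(t)\le c_4(1+|t|)^\theta$ for all $t$.

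**Assumption 6.** For some $\tau,c_5>0$, the marginal distribution satisfies $\rho_X(\{x':|x'-x|<\delta\})\ge c_5\delta^\tau$ for all $x\in\mathcal X$ and $0<\delta\le1$.

Let $\mathcal N(\delta,\mathcal S,\|\cdot\|)$ be the least number of balls of radius $\delta$ that cover $\mathcal S$. Requiring the centres to lie in $\mathcal S$ costs a factor $2$ in the radius, which will affect only constants. Counting disjoint balls in Assumption 6 gives
$$\mathcal N(\delta,\mathcal X,|\cdot|)\le C\delta^{-\tau}\qquad(0<\delta\le1).\tag{3}$$
Throughout, $C$ and $c$ denote positive constants that depend only on $\phi$, $\kappa$ and the constants and exponents in the assumptions.

**Assumption 7** (optional). For some $s\in(0,1)$ and $c_6>0$, we have $\log\mathcal N(\delta,B_1,\|\cdot\|_\infty)\le c_6\delta^{-s}$ for all $\delta>0$. When this is not assumed, we set $s=1$ in the formulas below.

Put
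$$\omega=\frac\gamma\tau,\quad p=\max\Big\{\frac1s,1+\frac\omega2\Big\},\quad q=\max\Big\{\frac1s,1+\omega\Big\},\quad \nu=\frac2{p+q},\quad A=2-\alpha+\frac{\alpha\nu}2 .$$
Thus $\nu\le s$ and $\nu<1$. The rate is governed by three exponents:
$$r_1=\frac{\beta}{\beta A+(1-\beta)\nu},\qquad r_2=\frac{\beta(1+\nu\omega)}{\beta A+(2-\beta)\nu},\qquad r_3=\frac{\beta}{\beta+(1-\beta)\theta}.$$
As in [2], we bound
$$\mathcal E_\lambda=Q(\pi f_{z,\lambda})-Q^*+\lambda\Omega_z(f_{z,\lambda}).$$

**Theorem 8.** *Suppose that Assumptions 2, 4, 5(i) and 6 hold, with or without Assumption 7. In each part below, take $\lambda=n^{-r-(1-rA)/\nu}$.*

*(i) With $r=\min\{r_1,r_2\}$, we have $\mathbb E\,\mathcal E_\lambda\le Cn^{-r}$.*

*(ii) Suppose also that Assumption 5(ii) holds, and let $r=\min\{r_1,r_2,r_3\}$. For every $t\ge1$, with confidence at least $1-4e^{-t}$,*
$$\mathcal E_\lambda\le C\,t^{\max\{1,\omega\}}\,n^{-r}.$$

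Under all of these assumptions, [2, Theorem 8] gives every exponent smaller than
$$r_0=\min\Big\{\omega r_3,\ r_3,\ \frac{\beta}{(2-\alpha)\beta+s}\Big\}.$$
The denominator of $r_1$ equals $(2-\alpha)\beta+\nu(1-\beta+\alpha\beta/2)$, so $r_1>r_0$. The number $r_2$ is a weighted mean, with positive weights, of $r_1$ and $\beta\omega$, and $\beta\omega\ge\omega r_3\ge r_0$. Hence $r_2>r_0$ as well. The exponent in (i) therefore always exceeds $r_0$. The exponent in (ii) is at least $r_0$, and it exceeds $r_0$ whenever $\gamma<\tau$.

If $\mathcal X$ has interior points in $\mathbb R^d$, then $\tau\ge d$ by (3), and so $r_0\le\beta\gamma/d$. In contrast, $r_3$ does not involve $\tau$, and
$$\min\{r_1,r_2\}\ge\frac{2\beta}{4+(2-\alpha)\beta}.$$
For example, let $\alpha=\beta=1$, $\gamma=1/2$ and $\tau=10$. Then $r_0=1/20$ for every $s$, while both parts of Theorem 8 give $n^{-3/7}$ without Assumption 7.

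The next theorem shows that both rates are exact. Its condition $\gamma\le2\tau$ holds whenever $\tau\ge1/2$.

**Theorem 9.** *Fix exponents $\alpha,\beta,\gamma,\tau,\theta,s$ as above, with $\alpha>0$ and $\gamma\le2\tau$. There are a ranking loss and positive constants $\kappa,c_1,\dots,c_6,c,N$ with the following property. For every sufficiently large $n$, each statement below holds for some $(\mathcal X,K,\rho)$ satisfying Assumptions 2 and 4–7 with these constants.*

*(i) With probability at least $1/2$,*
$$\inf_{\lambda>0}\{Q(\pi f_{z,\lambda})-Q^*\}\ge c\,n^{-\min\{r_1,r_2\}}.$$

*(ii) With probability at least $n^{-N}$,*
$$\inf_{\lambda>0}\{Q(\pi f_{z,\lambda})-Q^*\}\ge c\,n^{-\min\{r_1,r_2,r_3\}}.$$

Part (i) matches Theorem 8(i) up to a constant, even when $\lambda$ depends on the data. Part (ii), with $t=(N+1)\log n$, excludes any bound $C(t+\log n)^Cn^{-r'}$ of confidence $1-Ce^{-t}$ with $r'>\min\{r_1,r_2,r_3\}$. Assumption 2 always holds with $\alpha=0$, and the exponents are continuous in $\alpha$, so they cannot be raised at $\alpha=0$ either.

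These lower bounds concern the scheme (2) and estimates that are uniform under the assumptions. A particular loss or kernel may allow a faster rate.

The proof of Theorem 8 starts from the identity
$$\mathcal E_\lambda=S_1+2H(f)+2S_2(f),\qquad f\in\mathcal H^{\rm as}.\tag{4}$$
Here
$$H(f)=Q_n(\pi f_{z,\lambda})+\lambda\Omega_z(f_{z,\lambda})-Q_n(f)$$
is the hypothesis error, and the sample error terms are
$$S_1=Q(\pi f_{z,\lambda})-Q^*-2\{Q_n(\pi f_{z,\lambda})-Q_n(f_\phi)\}-\lambda\Omega_z(f_{z,\lambda}),\qquad S_2(f)=Q_n(f)-Q_n(f_\phi).$$

## 3. Hypothesis Error

The first lemma turns a small Hilbert norm into a small coefficient norm. The functional in its proof is due to Girosi [12]. Bounding coefficients through optimality conditions is the idea behind the stepping stone technique [6, 7].

**Lemma 10.** *Let $V\subset\mathcal X^2$ be finite, $g\in\mathcal H_K$ and $\varepsilon>0$. There is $h=\sum_{v\in V}a_vK_v$ such that*
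$$\max_{v\in V}|g(v)-h(v)|\le\varepsilon,\qquad\sum_{v\in V}|a_v|\le\frac{\|g\|_K^2}{4\varepsilon}.$$

*Proof.* Let $(a_v)$ minimize the coercive convex function $\frac12\|g-\sum a_vK_v\|_K^2+\varepsilon\sum|a_v|$. By the reproducing property, the optimality conditions are $|(g-h)(v)|\le\varepsilon$ and $a_v(g-h)(v)=\varepsilon|a_v|$ for all $v\in V$. Summing the equalities gives
$$\varepsilon\sum|a_v|=\langle g-h,h\rangle_K\le\|g\|_K\|h\|_K-\|h\|_K^2\le\|g\|_K^2/4.\qquad\square$$

**Proposition 11.** *Suppose that Assumptions 5(i) and 6 hold, and fix $R>0$ and $f\in B_R$. There is a random variable $\Delta\ge0$, with $(\mathbb E\Delta^k)^{1/k}\le C(k/n)^\omega$ for all real $k\ge1$, such that for all $\lambda>0$ and $0<\varepsilon\le1$,*
$$H(f)\le\phi(-1)\varepsilon+\lambda\Big(2R+\frac{R^2\Delta}{\varepsilon}\Big).$$

*Proof.* Assumption 5(i) gives
$$\|K_u-K_v\|_K^2\le2c_3|u-v|^\gamma.\tag{5}$$
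Let $V=\{(X_i,X_j):1\le i,j\le n\}$ and $d(u)=\min_{v\in V}\|K_u-K_v\|_K$. Put $\delta(x)=\min\{1,\min_i|x-X_i|\}$. By (5) and the bound $d(u)^2\le4\kappa$,
$$d((x,x'))^2\le C\big(\delta(x)^\gamma+\delta(x')^\gamma\big).$$
By Assumption 6, $\mathbb P(\delta(x)\ge y)\le e^{-c_5ny^\tau}$ for all $y>0$. So $c_5n\delta(x)^\tau$ is stochastically dominated by a standard exponential variable. Hence $\|d(u)\|_{L^{2k}}\le C(k/n)^{\omega/2}$ for every $u$.

Write $f=\sum a_iK_{u_i}$ with $\sum|a_i|\le2R$, and set
$$\Delta=\Big(\frac1{2R}\sum_i|a_i|\,d(u_i)\Big)^2.$$
Minkowski's inequality gives the moment bound.

Replace each $K_{u_i}$ by a nearest $K_v$ with $v\in V$. The resulting function $f_1$ satisfies $\Omega_z(f_1)\le2R$ and $\|f-f_1\|_K^2\le4R^2\Delta$. Apply Lemma 10 to $g=f-f_1$ and let $f_2=f_1+h$. Then
$$\max_V|f_2-f|\le\varepsilon,\qquad\Omega_z(f_2)\le2R+R^2\Delta/\varepsilon.\tag{6}$$
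Put $f_3(x,x')=\frac12(f_2(x,x')-f_2(x',x))$. By (1), this operation replaces coefficients $a_{ij}$ by $(a_{ij}-a_{ji})/2$, so $f_3\in\mathcal H^{\rm as}_{K,z}$. Since $f$ is antisymmetric and $V$ is invariant under exchange of coordinates, $f_3$ also satisfies (6).

On $V$ we can write $(1-\varepsilon)f_3=(1-\varepsilon)f+\varepsilon e$ with $|e|\le1$. Since $\phi$ is convex and nonnegative, and its maximum on $[-1,1]$ is $\phi(-1)$,
$$Q_n((1-\varepsilon)f_3)\le Q_n(f)+\varepsilon\phi(-1).$$
Now compare $f_{z,\lambda}$ with $(1-\varepsilon)f_3$ in (2), and use $Q_n(\pi f_{z,\lambda})\le Q_n(f_{z,\lambda})$. $\square$

## 4. Sample Error

We bound the sample error by fixing one observation of each pair, so only covering numbers of the functions $f(\cdot,x')$ are needed. A related reduction of dimension is known in dyadic regression [13].

We start with two known facts. For a subset $\mathcal T$ of a Hilbert space with unit ball $\mathcal U$, let $\operatorname{aco}\mathcal T$ be its closed absolutely convex hull, and let $|h|_{\mathcal T}=\sup_{v\in\mathcal T}|\langle h,v\rangle|$. Covering numbers written without a norm refer to the Hilbert norm.

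**Lemma 12.** *Let $a>1$ and $L>0$. The constant $L'$ below depends only on $a$ and $L$.*

*(i) If $\mathcal T\subset L\,\mathcal U$ and $\mathcal N(\delta,\mathcal T)\le L\delta^{-2/(a-1)}$ for $0<\delta\le1$, then $\log\mathcal N(\delta,\operatorname{aco}\mathcal T)\le L'\delta^{-2/a}$ for all $\delta>0$.*

*(ii) If $\log\mathcal N(\delta,\operatorname{aco}\mathcal T)\le L\delta^{-2/a}$ for all $\delta>0$, then $\log\mathcal N(\delta,\mathcal U,|\cdot|_{\mathcal T})\le L'\delta^{-2/a}$ for all $\delta>0$.*

Part (i) is the convex hull theorem going back to Ball and Pajor; see [14, Theorem 2.6.9]. Part (ii) is the duality theorem of Artstein, Milman and Szarek [15], applied to finite nets of $\mathcal T$. Their combined use is standard in operator theory [16].

Suppose that $\log\mathcal N(\delta,\mathcal F)\le C\delta^{-2/a}$ and $\log\mathcal N(\delta,\mathcal U,|\cdot|_{\mathcal T})\le C\delta^{-2/b}$ for all $\delta>0$. Cover $\mathcal F$ by Hilbert balls of radius $\delta^{a/(a+b)}$, and cover each of these by $|\cdot|_{\mathcal T}$-balls of radius $\delta$. This gives
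$$\log\mathcal N(\delta,\mathcal F,|\cdot|_{\mathcal T})\le C\delta^{-2/(a+b)}.\tag{7}$$

**Lemma 13.** *Under the hypotheses of Theorem 8(i), for all $x'\in\mathcal X$ and $R,\delta>0$,*
$$\log\mathcal N(\delta,\{f(\cdot,x'):f\in B_R\},\|\cdot\|_\infty)\le C(R/\delta)^\nu.$$

*Proof.* By scaling, let $R=1$. Put
$$\mathcal T=\{\tfrac12(K_{(x,x')}-K_{(x',x)}):x\in\mathcal X\}\subset B_1.$$
Then $\|f(\cdot,x')\|_\infty=|f|_{\mathcal T}$ for antisymmetric $f\in\mathcal H_K$.

By (3) and (5), for $\delta\le1$ the sets $\{K_u:u\in\mathcal X^2\}$ and $\mathcal T$ have covering numbers at most $C\delta^{-4/\omega}$ and $C\delta^{-2/\omega}$ in $\mathcal H_K$. Since $B_1\subset\operatorname{aco}\{K_u\}$, Lemma 12(i) gives
$$\log\mathcal N(\delta,B_1)\le C\delta^{-2/(1+\omega/2)},\qquad\log\mathcal N(\delta,\operatorname{aco}\mathcal T)\le C\delta^{-2/(1+\omega)}.$$

For $f=\sum a_iK_{u_i}$ we have $\|f\|_K^2=\sum a_if(u_i)$, so $\|f\|_K^2\le\|f\|\,\|f\|_\infty$. Hence $\|f-g\|_K^2\le2\|f-g\|_\infty$ for $f,g\in B_1$. The set $\operatorname{aco}\mathcal T$ lies in the closure of $B_1$. If Assumption 7 holds, both logarithms above are therefore also at most $C\delta^{-2s}$.

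In all cases they are at most $C\delta^{-2/p}$ and $C\delta^{-2/q}$, respectively. Lemma 12(ii) and (7) finish the proof. $\square$

Write $Pg=\int g\,d\rho$ and $P_ng=\frac1n\sum_ig(Z_i)$. For a function of two variables, write $U_ng=\frac1{n(n-1)}\sum_{i\ne j}g(Z_i,Z_j)$. We localize by subtracting a quadratic term, as in the offset method of [17]. All classes used below are separable in the uniform norm, so the suprema are measurable.

**Lemma 14.** *Let $B,w,\delta>0$ and $\Gamma=B\delta^{-\nu}+nw^2\delta^2$.*

*(i) Let $\mathcal G$ be a class of functions of $z$, bounded in absolute value by $2/w$, with $\log\mathcal N(\eta,\mathcal G,\|\cdot\|_\infty)\le B\eta^{-\nu}$ for all $\eta>0$. Then*
$$W=\sup_{g\in\mathcal G}\{Pg-P_ng-wPg^2\}\quad\text{satisfies}\quad\mathbb Ee^{nwW/4}\le e^{C\Gamma}.$$

*(ii) Let $\mathcal G$ be a class of symmetric functions of $(z,z')$, bounded in absolute value by $1/w$. Suppose that $\{g(\cdot,z'):g\in\mathcal G\}$ satisfies the covering bound in (i) for every $z'$. Then*
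$$V=\sup_{g\in\mathcal G}\{\mathbb Eg-U_ng-5w\mathbb Eg^2\}\quad\text{satisfies}\quad\mathbb Ee^{nwV/16}\le e^{C\Gamma}.$$

*Proof.* (i) Take a $\delta$-net in $\mathcal G$ with at most $\exp(CB\delta^{-\nu})$ elements, and let $\hat g$ be an element nearest to $g$. Since $Pg^2\ge\frac12P\hat g^2-\delta^2$, we have $W\le W'+W''+w\delta^2$, where
$$W'=\max_{\hat g}\{(P-P_n)\hat g-\tfrac w2P\hat g^2\},\qquad W''=\sup_g(P-P_n)(g-\hat g).$$
Apply the inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, to $x=w\hat g(Z_i)/2$. It shows that
$$\mathbb E\exp\big(\tfrac{nw}2\{(P-P_n)\hat g-\tfrac w2P\hat g^2\}\big)\le1.$$
Summing over the net gives $\mathbb Ee^{nwW'/2}\le e^{C\Gamma}$.

The functions $g-\hat g$ are bounded by $\delta$, and their logarithmic covering numbers at scales $\eta\le\delta$ are at most $CB\eta^{-\nu}$. Symmetrization and Dudley's entropy bound [14] give
$$\mathbb EW''\le\frac C{\sqrt n}\int_0^\delta\sqrt{B\eta^{-\nu}}\,d\eta\le C\sqrt{B/n}\,\delta^{1-\nu/2}\le\frac{C\Gamma}{nw}.$$
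Changing one observation changes $W''$ by at most $2\delta/n$. The bounded differences inequality thus yields
$$\mathbb Ee^{nwW''/2}\le\exp\big(\tfrac{nw}2\mathbb EW''+\tfrac18nw^2\delta^2\big)\le e^{C\Gamma}.$$
The Cauchy–Schwarz inequality proves (i).

(ii) Put $\tilde g=g-wg^2$. Then $|\tilde g|\le2|g|\le2/w$, and the map $g\mapsto\tilde g$ is $3$-Lipschitz in the uniform norm. Let $W_j$ be the supremum in (i) for the class $\{g(\cdot,Z_j)\}$ and the $n-1$ observations other than $Z_j$. Let $\widetilde W(z)$ be the supremum in (i) for the class $\{\tilde g(z,\cdot)\}$ and all $n$ observations. For every $g\in\mathcal G$,
$$U_ng\ge\frac1n\sum_jP\tilde g(\cdot,Z_j)-\frac1n\sum_jW_j,$$
and
$$\frac1n\sum_jP\tilde g(\cdot,Z_j)=\int P_n\tilde g(z,\cdot)\,d\rho(z)\ge\mathbb E\tilde g-w\mathbb E\tilde g^2-\int\widetilde W\,d\rho.$$
Since $\mathbb E\tilde g-w\mathbb E\tilde g^2\ge\mathbb Eg-5w\mathbb Eg^2$, we obtain $V\le\frac1n\sum_jW_j+\int\widetilde W\,d\rho$.

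Apply (i) to $\widetilde W(z)$, and conditionally on $Z_j$ to $W_j$. As $n/8\le(n-1)/4$, both $\mathbb Ee^{nwW_j/8}$ and $\mathbb Ee^{nw\widetilde W(z)/8}$ are at most $e^{C\Gamma}$. By Jensen's inequality the same bound holds for the two averages. The Cauchy–Schwarz inequality completes the proof. $\square$

The exponent $A$ in the next bound is familiar from pointwise learning [18, Chapter 7].

**Proposition 15.** *Assume the hypotheses of Theorem 8(i). Let $n^{-1/(2-\alpha)}\le\varepsilon\le1$, $R_0=(n\varepsilon^A)^{1/\nu}$ and $\lambda=\varepsilon/R_0$. For every $t\ge1$, we have $S_1\le Ct\varepsilon$ with confidence at least $1-e^{-t}$.*

*Proof.* For $k=0,1,\dots$, let $V_k$ be the supremum in Lemma 14(ii) for
$$\mathcal G=\{\xi_{\pi f}:f\in B_{2^kR_0}\},\qquad w=\varepsilon^{1-\alpha}\min\Big\{\frac1{\phi(-1)},\frac1{10c_1}\Big\},\qquad\delta=\varepsilon^{\alpha/2}.$$
These functions are bounded by $\phi(-1)\le1/w$. Since $\phi$ is Lipschitz on $[-1,1]$, Lemma 13 allows $B=C(2^kR_0)^\nu$. Thus $\Gamma\le C2^{k\nu}n\varepsilon^{2-\alpha}$.

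Apply Markov's inequality at level $e^{-t-k-1}$ and use $n\varepsilon^{2-\alpha}\ge1$. With confidence at least $1-e^{-t}$,
$$V_k\le C\varepsilon(2^{k\nu}+k+t)\qquad\text{for all }k.$$
By Assumption 2,
$$5w\mathbb E\xi_{\pi f}^2\le\tfrac12\varepsilon^{1-\alpha}(\mathbb E\xi_{\pi f})^\alpha\le\tfrac12(\varepsilon+\mathbb E\xi_{\pi f}).$$
Given $f\in\mathcal H^{\rm as}$, take the least $k$ with $\|f\|\le2^kR_0$, so that $2^k\le1+2\|f\|/R_0$. Because $\nu<1$,
$$\mathbb E\xi_{\pi f}-2U_n\xi_{\pi f}\le2V_k+\varepsilon\le2^{k-1}\varepsilon+Ct\varepsilon\le\lambda\|f\|+Ct\varepsilon.$$
Take $f=f_{z,\lambda}$ and use $\|f\|\le\Omega_z(f)$. $\square$

For $S_2$ we separate the clipped part of the loss from the remainder, as in [18, Chapter 7].

**Proposition 16.** *Suppose that Assumptions 2 and 5(ii) hold. Let $n^{-1/(2-\alpha)}\le\varepsilon\le1$, and fix $f\in\mathcal H^{\rm as}$ with $Q(f)-Q^*\le2c_2\varepsilon$. For every $t\ge1$, with confidence at least $1-2e^{-t}$,*
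$$S_2(f)\le Ct\Big(\varepsilon+\frac{(1+\|f\|)^\theta}n\Big).$$

*Proof.* Bernstein's inequality for U-statistics [19] states that, for bounded symmetric $h$, with confidence at least $1-e^{-t}$,
$$U_nh\le\mathbb Eh+C\sqrt{t\,\mathbb Eh^2/n}+Ct\|h\|_\infty/n.$$
Apply it to $h_1=\xi_{\pi f}$ and $h_2=\xi_f-\xi_{\pi f}$. Both means lie in $[0,2c_2\varepsilon]$.

For $h_1$ we have $\|h_1\|_\infty\le\phi(-1)$, $1/n\le\varepsilon$ and $\mathbb Eh_1^2/n\le C\varepsilon^\alpha/n\le C\varepsilon^2$. For $h_2$ we have $0\le h_2\le C(1+\|f\|)^\theta$, and so $\mathbb Eh_2^2\le C(1+\|f\|)^\theta\varepsilon$. Adding the two bounds proves the claim. $\square$

## 5. Proof of Theorem 8

Put
$$\varepsilon=n^{-r},\qquad R=\varepsilon^{1-1/\beta},\qquad R_0=(n\varepsilon^A)^{1/\nu}.\tag{8}$$
The parameter in the theorem is then $\lambda=\varepsilon/R_0$. Comparing powers of $n$ gives
$$r\le r_1\iff R\le R_0,\qquad r\le r_2\iff\frac{R^2n^{-\omega}}\varepsilon\le R_0,\qquad r\le r_3\iff R^\theta\le n\varepsilon.\tag{9}$$
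In each equivalence, equality on one side corresponds to equality on the other. Also $r\le r_1\le1/A\le1/(2-\alpha)$, so $\varepsilon$ is admissible in Propositions 15 and 16.

Assumption 4, used at $\varepsilon^{1/\beta}$, provides a fixed $f\in\mathcal H^{\rm as}$ with $Q(f)-Q^*\le2c_2\varepsilon$ and $\|f\|\le2c_2R$. By Proposition 11 and the first two relations in (9),
$$H(f)\le C\varepsilon+\frac{C\varepsilon}{R_0}\Big(R+\frac{R^2\Delta}\varepsilon\Big)\le C\varepsilon(1+n^\omega\Delta).\tag{10}$$

For (i), take expectations in (4). Integrating the tail bound of Proposition 15 gives $\mathbb ES_1\le C\varepsilon$. Inequality (10) gives $\mathbb EH(f)\le C\varepsilon$. Finally, $\mathbb ES_2(f)=Q(f)-Q^*\le2c_2\varepsilon$.

For (ii), Markov's inequality for $\Delta^t$ gives $n^\omega\Delta\le Ct^\omega$ with confidence at least $1-e^{-t}$. Since $R\ge1$, Proposition 16 and the third relation in (9) give $S_2(f)\le Ct\varepsilon$ with confidence at least $1-2e^{-t}$. Inserting these bounds, (10) and Proposition 15 in (4) completes the proof. $\square$

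## 6. Proof of Theorem 9

Let $r$ be the exponent in the part being proved. Part (ii) follows from part (i) unless $r_3<\min\{r_1,r_2\}$. In part (ii) we therefore assume this inequality, which implies $\beta<1$. Define $\varepsilon,R,R_0$ by (8), so that $1\le R\le R_0$.

The kernel will have two orthogonal components. The first makes (2) overfit when $\lambda$ is small. The second makes it underfit for all remaining $\lambda$.

*Step 1: the loss.* Let $\mu=2/\alpha\ge2$ and
$$\phi(t)=\begin{cases}4\mu+3\mu(|t|-1)+(|t|-1)^\theta,&t<-1,\\ 2\mu(1-t)+|t|^\mu-1,&|t|\le1,\\ 10\mu(t-1),&t>1.\end{cases}$$
This is a ranking loss satisfying Assumption 5(ii). On $[-1,1]$ we have $\mu(1-t)\le\phi(t)\le3\mu(1-t)$. The one-sided derivatives satisfy $t\phi'_\pm(t)\ge-3\mu$ for all $t$.

*Step 2: the distribution and the kernel.* Let $d=\lceil\tau\rceil$, and let $m$ be the largest power of $4^d$ not exceeding $n\varepsilon^{2-\alpha}$. Since $0<r\le1/A<1/(2-\alpha)$, we have $m\to\infty$ and $m/n\to0$.

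The set $\mathcal X\subset\mathbb R^d$ consists of six clusters at mutual distance at least $1$, each of mass $1/6$:

- a cubic grid $\{x_k\}$ of $m$ equally likely points, with mesh $m^{-1/\tau}$;
- two cubic grids $\{\bar x_i\}$ and $\{\tilde x_j\}$, each of $\sqrt m$ equally likely points, with mesh $m^{-1/(2\tau)}$;
- a pair $\{o,o_*\}$ at distance $n^{-1/\tau}$, where $o_*$ has mass $1/(10n)$;
- two singletons $\{o_1\}$ and $\{o_2\}$.

At each $x_k$ the label is $\pm1$ with equal probabilities. On $\mathcal O=\{\bar x_i\}\cup\{\tilde x_j\}\cup\{o,o_*\}$ it is $0$.

Let $K(u,v)=\langle\Phi(u),\Phi(v)\rangle$, where $\Phi:\mathcal X^2\to\mathbb R^m\oplus\mathbb R^2$ is antisymmetric and vanishes except on the pairs listed below and their reversals. Then (1) holds, and every $K_u$ is antisymmetric.

Let $(e_{ij})_{i,j\le\sqrt m}$ be the standard basis of $\mathbb R^m$. Let $(h_k)_{k\le m}$ be an orthonormal Hadamard basis, whose entries are $\pm m^{-1/2}$. Set
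$$\Phi(\bar x_i,\tilde x_j)=ae_{ij},\qquad\Phi(x_k,x)=bh_k\quad(x\in\mathcal O),\qquad a=m^{(1-p)/2},\quad b=m^{(1-q)/2}.$$
The remaining values of $\Phi$ lie in $\mathbb R^2$. They involve a constant $\Lambda\ge1$, fixed in Steps 6 and 7, that depends only on $\mu$ and $d$.

In part (i), the label at $o_1$ and $o_2$ is $1/2$. For $x\in\mathcal O$, set
$$\Phi(o_1,x)=(1,0),\qquad\Phi(o_2,x)=(1-\varepsilon,\zeta),\qquad\Phi(o_*,o)=(0,\eta),\qquad\zeta=\Big(\frac\varepsilon{\Lambda R_0}\Big)^{1/2}.$$
Here $\eta=0$ if $r<r_2$, and $\eta=n^{-\omega/2}$ if $r=r_2$. In the latter case, (9) gives $\eta^2=\varepsilon R_0/R^2\ge\zeta^2$.

In part (ii), put $\lambda_1=R_0^{-3/(1-\beta)}$ and $\chi=\lambda_1^\beta R^{-\theta}$. Then $\lambda_1\le\varepsilon^{1/\beta}$, and $\chi\le1/n$ because $R^\theta=n\varepsilon$. The label at $o_1$ is $1/2$ with probability $\varepsilon$ and $0$ otherwise. The label at $o_2$ is $-1/2$ with probability $\chi$ and $0$ otherwise. Set
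$$\Phi(o_1,x)=\Big(\frac1{\Lambda R},0\Big)\quad(x\in\mathcal O\cup\{o_2\}),\qquad\Phi(o_2,x)=(1,\zeta)\quad(x\in\mathcal O),\qquad\zeta=R_0^{-1/2}.$$

In both parts we may take $\kappa=2$. Each $f\in\mathcal H$ equals $\langle(\mathbf v,\mathbf w),\Phi(\cdot)\rangle$ for a unique $(\mathbf v,\mathbf w)\in\mathbb R^m\oplus\mathbb R^2$. Its norm $\|f\|$ is the least $\ell^1$-norm of coefficients that express $(\mathbf v,\mathbf w)$ through values of $\Phi$. Write $\mathbf w=(w_1,w_2)$, $f_1=f(o_1,o)$ and $f_2=f(o_2,o)$.

*Step 3: the assumptions hold uniformly in $n$.*

*Assumption 2.* Given any pair $(x,x')$, the law of $\sigma$ is symmetric, or else is carried by $\{0,1\}$ or by $\{0,-1\}$. We may take $f_\phi(x,x')=0$, $1$ or $-1$, respectively. Let $|f|\le M$.

In the symmetric case, put $y=|\pi f(x,x')|$ and $p_0=\mathbb P(\sigma\ne0\mid x,x')$. The conditional mean of $\xi_f$ is at least $p_0y^\mu$, and its conditional second moment is at most $C_Mp_0y^2\le C_M(p_0y^\mu)^\alpha$. In the other cases, $0\le\xi_f\le C_M$. So in every case
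$$\mathbb E(\xi_f^2\mid x,x')\le C_M\,\mathbb E(\xi_f\mid x,x')^\alpha.$$
Jensen's inequality gives Assumption 2, even for every bound $M$, which is the form used in [2]. Note also that every pair makes a nonnegative contribution to the excess risk.

*Assumption 4.* We use the inequality $\lambda R\le\lambda^\beta$, valid for $\lambda\le\varepsilon^{1/\beta}$. All functions in this verification have $\mathbf v=0$.

In part (i), take $\mathbf w=0$ for $\lambda\ge1$. For $\varepsilon^{1/\beta}\le\lambda\le1$, take $\mathbf w=(1,0)$, which has norm at most $1$ and excess risk at most $3\mu\varepsilon$. For smaller $\lambda$, take $\mathbf w=(1,\varepsilon/\zeta)$, which has $f_1=f_2=1$ and excess risk zero. If $r=r_2$, its norm is at most $1+\varepsilon/(\zeta\eta)=1+\sqrt\Lambda R$. Otherwise $R_0=R$, and its norm is at most $1+2\varepsilon/\zeta^2=1+2\Lambda R$.

In part (ii), take $\mathbf w=0$ for $\lambda\ge\varepsilon^{1/\beta}$; its excess risk is at most $C\varepsilon$. For $\lambda_1\le\lambda\le\varepsilon^{1/\beta}$, take $\mathbf w=\Lambda R(1,\zeta)$. It has norm at most $\Lambda R$, $f_1=1$, and excess risk at most $C\chi R^\theta=C\lambda_1^\beta$. For $\lambda\le\lambda_1$, take $\mathbf w=(\Lambda R,-(1+\Lambda R)/\zeta)$. It has $f_1=1$, $f_2=-1$, excess risk zero, and norm at most $CR^2R_0\le C\lambda_1^{\beta-1}$.

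In every case $D(\lambda)\le C\lambda^\beta$.

*Assumption 5(i).* It suffices to change one coordinate of $v$ in $K(u,v)$. A move between clusters changes $K$ by at most $4$. A move within $\{x_k\}$ changes it by at most
$$2\max\{b^2,ab/\sqrt m\}\le2\max\{m^{-\omega},m^{-1/2-3\omega/4}\}=2m^{-\omega},$$
where we used $\omega\le2$. A move within one of the smaller grids changes it by at most $2a^2\le2m^{-\omega/2}$. A move between $o$ and $o_*$ changes it by at most $\eta\max\{\eta,\zeta\}\le n^{-\omega}$ in part (i), and not at all in part (ii). Each bound is at most $4$ times the $\gamma$th power of the distance moved.

*Assumption 6.* Consider a grid of $M$ points with mesh $M^{-1/\tau}$. A ball of radius $\delta\le1$ about a grid point contains at least
$$c\min\{M,\max\{1,\delta M^{1/\tau}\}^d\}\ge cM\delta^\tau$$
of its points, since $d\ge\tau$. A ball about $o_*$ has mass at least $\delta^\tau/10$ if $\delta\le n^{-1/\tau}$, and contains $o$ otherwise. The points $o,o_1,o_2$ have mass bounded below.

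*Assumption 7.* The set $\mathcal T=\Phi(\mathcal X^2)$ has at most $4m+7$ elements, and all but at most six of them have norm at most $a$. Since $m=a^{-2/(p-1)}$, it follows that $\mathcal N(\delta,\mathcal T)\le11\delta^{-2/(p-1)}$ for $\delta\le1$. Lemma 12 and (7) give $\log\mathcal N(\delta,B_1,\|\cdot\|_\infty)\le C\delta^{-1/p}$. This suffices, because $1/p\le s$ and the left side vanishes for $\delta>2$.

*Step 4: a likely event.* Let $N_k$ be the number of observations at $x_k$, and let $T_k$ be the sum of their labels. Let $E$ be the event that:

- each cluster contains between $n/7$ and $n/5$ observations;
- all points $\bar x_i$ and $\tilde x_j$ are observed, and $o_*$ is not;
- $\sum_k|T_k|\ge\sqrt{nm}/6$ and $\sum_kT_k^2\le2n$.

The conditions on the cluster counts and on $\bar x_i,\tilde x_j$ hold with probability tending to $1$. The point $o_*$ is observed with probability at most $1/10$. Since $\mathbb ET_k^2=n/(6m)$, the last inequality fails with probability at most $1/12$.

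For large $n$ we have $\mathbb ET_k^4\le4(\mathbb ET_k^2)^2$, so Hölder's inequality gives $\mathbb E|T_k|\ge\frac12(\mathbb ET_k^2)^{1/2}$. Hence $\mathbb E\sum|T_k|\ge\sqrt{nm}/5$. Changing one observation changes $\sum|T_k|$ by at most $2$, so its variance is $O(n)=o(nm)$. By Chebyshev's inequality, $\mathbb P(E)\ge3/4$ for large $n$. In part (ii), the same argument applied to $Z_2,\dots,Z_n$ gives this bound conditionally on $Z_1=(o_2,-1/2)$.

From now on we work on $E$. Each value of $\Phi$ lies in $\mathbb R^m$ or in $\mathbb R^2$. Therefore both the empirical risk and the penalty split, and (2) separates into one problem for $\mathbf v$ and one for $\mathbf w$. We write $\Omega(\mathbf v)$ and $\Omega(\mathbf w)$ for the two parts of the penalty. Let $f$ be any minimizer in (2).

*Step 5: small $\lambda$.* For $\mathbf t\in[-1,1]^m$, put
$$G(\mathbf t)=\sum_k\sum_{i:X_i=x_k}\{\phi(Y_it_k)-\phi(0)\}=\sum_k\big(N_k|t_k|^\mu-2\mu T_kt_k\big).$$
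The pairs $(\bar x_i,\tilde x_j)$ have $\sigma=0$, so their loss is constant. Up to a constant, the objective for $\mathbf v$ is
$$\varpi\sum_k\sum_{i:X_i=x_k}\phi(Y_if(x_k,o))+\lambda\Omega(\mathbf v),\qquad\varpi=\frac{2\,\#\{i:X_i\in\mathcal O\}}{n(n-1)}\ge\frac1{2n}.$$

Let $t_k^*=c'\varepsilon^{\alpha/2}\operatorname{sign}T_k$ with $c'\in(0,1)$. Since $\sqrt{nm}\ge2^{-d}n\varepsilon^{1-\alpha/2}$,
$$G(\mathbf t^*)\le\big((c')^\mu-\tfrac13\mu2^{-d}c'\big)n\varepsilon=:-4c_0n\varepsilon.$$
Fix $c'$ so small that $c_0>0$. Both constants depend only on $\mu$ and $d$.

The vector $\mathbf v^*=b^{-1}\sum_kt_k^*h_k$ produces the values $t_k^*$ at the pairs $(x_k,o)$. All the vectors $ae_{ij}$ come from observed pairs, so
$$\Omega(\mathbf v^*)\le\frac{\sqrt m\,|\mathbf v^*|}a\le\frac{m\varepsilon^{\alpha/2}}{ab}=m^{1/\nu}\varepsilon^{\alpha/2}\le R_0.$$

Suppose that $\lambda\le c_0\varepsilon/R_0$, and put $t_k=\pi f(x_k,o)$. Clipping does not increase the loss, so comparison with $\mathbf v^*$ gives
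$$G(\mathbf t)\le G(\mathbf t^*)+\lambda R_0/\varpi\le-2c_0n\varepsilon.$$
Thus $\mu\sum T_kt_k\ge c_0n\varepsilon$. The Cauchy–Schwarz inequality yields $\sum t_k^2\ge cn\varepsilon^2\ge cm\varepsilon^\alpha$. By Jensen's inequality,
$$Q(\pi f)-Q^*\ge\frac1{6m}\sum_k|t_k|^\mu\ge c\varepsilon.$$
It remains to treat $\lambda>c_0\varepsilon/R_0$.

*Step 6: large $\lambda$ in part (i).* Here $f_1=w_1$ and $f_2=(1-\varepsilon)w_1+\zeta w_2$. Up to a constant, the objective for $\mathbf w$ is
$$J(\mathbf w)=\varpi_1\phi(f_1)+\varpi_2\phi(f_2)+\lambda\Omega(\mathbf w),$$
with weights $\varpi_1,\varpi_2\in(0,1]$ and $\varpi_2\le\frac75\varpi_1$.

If $w_1>1$, the left derivative of $y\mapsto J(y\mathbf w)$ at $y=1$ is at least $10\mu\varpi_1-3\mu\varpi_2>0$. This contradicts minimality, so $w_1\le1$.

Take $\Lambda=2+6\mu/c_0$. Comparison with $(1,0)$ gives $\lambda\Omega(\mathbf w)\le3\mu\varepsilon+\lambda$, and hence $\Omega(\mathbf w)\le\Lambda R_0/2$. Since $o_*$ is not observed, $|w_2|\le\zeta\Omega(\mathbf w)$. Therefore
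$$f_2\le1-\varepsilon+\zeta^2\Lambda R_0/2=1-\varepsilon/2,$$
and $Q(\pi f)-Q^*\ge\frac16\phi(\pi f_2)\ge\mu\varepsilon/12$. Together with Step 5, this proves part (i).

*Step 7: large $\lambda$ in part (ii).* Condition on $Z_1=(o_2,-1/2)$, an event of probability $\chi/6$. Recall that $n\varepsilon=R^\theta\ge1$. The number of labels equal to $\pm1/2$ has conditional mean at most $1+n\varepsilon+n\chi\le3n\varepsilon$. With conditional probability at least $1/2$, this number is at most $12n\varepsilon$ and $E$ holds. We work on this event.

Now $f_1=w_1/(\Lambda R)$ and $f_2=w_1+\zeta w_2$. Up to a constant, the objective for $\mathbf w$ is
$$J(\mathbf w)=\varpi_1\phi(f_1)+\varpi_2\phi(-f_2)+\lambda\Omega(\mathbf w),$$
where $\varpi_1\ge0$, $\varpi_2\ge1/(2n)$ and $\varpi_1+\varpi_2\le24\varepsilon$. From $J(\mathbf w)\le J(0)\le48\mu\varepsilon$ we obtain
$$\phi(-f_2)\le96\mu R^\theta,\qquad\Omega(\mathbf w)\le48\mu R_0/c_0.$$
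The first inequality gives $f_2\le97\mu R$. The second gives $\zeta|w_2|\le\zeta^2\Omega(\mathbf w)\le48\mu/c_0$.

Take $\Lambda=2(97\mu+48\mu/c_0)$. Then $w_1=f_2-\zeta w_2\le\Lambda R/2$, so $f_1\le1/2$ and
$$Q(\pi f)-Q^*\ge\tfrac\varepsilon6\,\phi(\pi f_1)\ge\mu\varepsilon/12.$$
Together with Step 5, this gives the lower bound for all $\lambda>0$ on an event of probability at least $\chi/12$. Since $\chi$ is a fixed negative power of $n$, part (ii) follows. $\square$
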